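\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Tropical Codes with Small Delay: Beating the Constant-Weight Bound for Three Infections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tropical code recovers the Ct values of up to $d$ infected persons among $n$ from $t$ pooled PCR tests. Kwan and Wang constructed such codes with about $2ed^2\ln n$ tests. Every tropical code has a $(d-1)$-disjunct underlying design, and for fixed $d$ the best known rate of these designs comes from random blocks of constant weight. For $d=3$ this bound gives about $1.1348845^t$ blocks and goes back to Erd\H{o}s, Frankl and F\"uredi in 1982. We show that it is not optimal. By imposing odd parity checks on the blocks, we obtain $2$-disjunct designs with $1.1348855^t$ blocks for all large $t$, a small exponential improvement. We then construct zero-error tropical codes for three infections among $\Omega(1.1348855^t/t^2)$ persons that delay no specimen by more than two cycles. For every fixed $d\ge4$, our construction uses no delay and matches, but does not exceed, the constant-weight bound.
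\end{abstract}

\section{Introduction}

A polymerase chain reaction (PCR) test doubles the viral material in a tube once per cycle and reports the first cycle at which the material can be detected. This number is the \emph{Ct value}, and it is $\infty$ for a healthy specimen. The reading of a pool is essentially that of its strongest member, and inserting a specimen $\delta$ cycles late adds $\delta$ to its Ct value.

Wang, Gabrys and Vardy~\cite{WGV} turned these two facts into a model of group testing. A plan for $t$ tests on $n$ persons is a \emph{schedule matrix} $S\in\{0,1,\ldots,\infty\}^{t\times n}$, where $S_{ri}$ is the delay of person $i$ in test $r$ and $\infty$ stands for absence. If $\vec{x}\in\{0,1,\ldots,\infty\}^n$ lists the Ct values, then test $r$ reads
\[
(S\odot\vec{x})_r=\min_i\,(S_{ri}+x_i).
\]
We call $S$ a \emph{$(t,n,d)$-tropical code} if $\vec{x}\mapsto S\odot\vec{x}$ is injective on vectors with at most $d$ finite entries. Its \emph{maximum delay} is its largest finite entry, and its \emph{rate} is $(\log_2n)/t$.

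Kwan and Wang~\cite{KW} gave a random construction with about $2ed^2\ln n$ tests. Their constant can be lowered by using the best known disjunct designs. To go further one has to improve those designs, because disjunctness is also necessary for a tropical code. For $d=3$ this is the problem of Erd\H{o}s, Frankl and F\"uredi~\cite{EFF} on families in which no set is covered by two others. To our knowledge, the exponent given by random sets of a fixed size has not been exceeded before.

In this paper we exceed it, and we carry the improvement over to tropical codes with $d=3$ and maximum delay $2$. The gain in rate is only about $10^{-6}$, but it multiplies the number of persons by a factor exponential in $t$. For each fixed $d\ge4$ we reach the best known rate of $(d-1)$-disjunct designs without delays, and we claim no new record rate there. For every fixed $d\ge3$ our leading constant is less than half of the one in~\cite{KW}.

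{\bf Notation.} We write $[t]=\{1,\ldots,t\}$ and $s=d-1$, and we assume $d\ge3$ throughout. Random schedule matrices are printed in bold. Constants in $O_d(\cdot)$ depend only on $d$.

\section{Summary of Existing Results}
\label{sec:summary}

A \emph{block design} on $t$ vertices is a family of subsets of $[t]$, called blocks. The design underlying $S$ has the blocks $B_i=\{r:S_{ri}<\infty\}$.

\begin{defn}
A design is \emph{$s$-disjunct} (or $s$-cover-free) if $|B_0\setminus(B_1\cup\cdots\cup B_s)|\ge1$ for any $s+1$ distinct members $B_0,\ldots,B_s$. It is \emph{$s$-doubly disjunct} if this difference always has at least two elements.
\end{defn}

The design of a $(t,n,d)$-tropical code is $(d-1)$-disjunct. Indeed, suppose $B_0\subseteq B_1\cup\cdots\cup B_{d-1}$ and give persons $1,\ldots,d-1$ the Ct value $0$. Then the readings are the same whether $x_0$ is infinite or merely exceeds the maximum delay. In the other direction we have the following.

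\begin{thm}[Theorem 31 in~\cite{WGV}]
\label{thm:wgv}
Every $(d-1)$-doubly disjunct design with $n$ blocks on $t$ vertices underlies a $(t,n,d)$-tropical code.
\end{thm}

The delays in its proof are exponential in $n$, and polynomial delays are expected to suffice~\cite[Remark 32]{WGV}. Following~\cite{KW}, a random schedule matrix is a \emph{$(t,n,d,\epsilon)$-tropical code} if it is a $(t,n,d)$-tropical code with probability at least $1-\epsilon$. Kwan and Wang applied Theorem~\ref{thm:wgv} to a design with independent rows.

\begin{thm}[Theorem 3 in~\cite{KW}]
\label{thm:kw}
A $(t,n,d,\epsilon)$-tropical code exists whenever
\[
t>2e\left(d^2\ln(ne/d)+d\ln(d/\epsilon)+2d\right).
\]
\end{thm}

For fixed $s$, the best known rate of $s$-disjunct designs is obtained by drawing blocks of one size uniformly and deleting a block from each violation. This was done for $s=2$ in~\cite{EFF} and for all $s$ by D'yachkov, Rykov and Rashad~\cite{DRR}; see also~\cite{DVPS}. It gives $\lambda_s^{t-o(t)}$ blocks, where
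\begin{equation}
\label{eq:lambda}
\lambda_s^s=\max_{\substack{a,b,z>0\\ ab^s=z^{s+1}}}\frac{(1+z)^{s+1}}{(1+a)(1+b)^s-a}.
\end{equation}
We call this the \emph{constant-weight bound}, and we write $\Phi$ for the denominator in~\eqref{eq:lambda}. To recognize the bound in this form, note that the number of violating $(s+1)$-tuples of $pt$-sets is a coefficient of $((1+a)\prod_i(1+b_i)-a)^t$. By the usual large deviation estimate, its $t$-th root tends to $\inf_{a,b}\Phi/(ab^s)^p$. Now divide by $e^{(s+1)h(p)}$, where $h$ is the binary entropy in nats, and optimize $p$ using $\max_p e^{h(p)}z^p=1+z$.

The value $\log_2\lambda_2\approx0.1825$ is the record quoted in~\cite{GPV}, while~\cite{EFF} gives the upper bound $\log_2(5/4)\approx0.3219$. We will need some properties of the optimal parameters.

\begin{lemma}
\label{lem:param}
For $s\ge2$ the maximum in~\eqref{eq:lambda} is attained. At a maximizer, put $p=z/(1+z)$, $q=1-p$, $\beta=b/z$ and $\gamma=1-(1+b)^{-s}$. Then
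\begin{gather}
\lambda_s=\frac{1+z}{1+b},\quad \gamma=\beta^s,\quad 1-\beta=\frac{b(1-\gamma)}{\gamma},\label{eq:id}\\
\frac1z=\sum_{i=0}^{s-1}\beta^{-i},\quad 1-\frac1s\le\beta<1,\quad q^s\ge\frac12.\label{eq:range}
\end{gather}
For $s=2$, $b$ is the positive root of $2b(b+1)(b+2)=1$, we have $a=1+b$ and $z=b(2+b)/(1+b)$, and
\[
1.13488445<\lambda_2<1.13488451.
\]
\end{lemma}

\begin{IEEEproof}[\bf Proof]
The ratio in~\eqref{eq:lambda} exceeds $1$ at $a=b=1$. Consider the set on which it is at least that value. Since $\Phi\ge1+z^{s+1}$, the variable $z$ stays away from $0$ and $\infty$ there. Since $\Phi\ge b+ab$, both $b$ and $ab$ are bounded above, and then $(ab)b^{s-1}=z^{s+1}$ bounds them away from $0$. So the set is compact and the maximum is attained.

Differentiating with respect to $\ln a$ and $\ln b$ gives
\[
p\Phi=a\left((1+b)^s-1\right)=b(1+a)(1+b)^{s-1}.
\]
Hence $q\Phi=(1+b)^s$, which yields the formula for $\lambda_s$. Dividing by $q\Phi$ gives $z=a\gamma=b(1+a)/(1+b)$. Thus $\beta^s=z/a=\gamma$ and $1+b=\beta+b/\gamma$. This proves~\eqref{eq:id}, from which $\beta<1$ and the formula for $1/z$ follow. Also $1-\beta=b/((1+b)^s-1)\le1/s$.

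Put $y=1/(1+b)$. As $b\le z\le1/s$, both $y$ and $\beta$ lie in $[1-1/s,1]$, where $u^{s-1}(1-u)$ is decreasing in $u$. By~\eqref{eq:id},
\[
y^{s-1}(1-y)=\beta^s(1-\beta)<\beta^{s-1}(1-\beta),
\]
so $y>\beta$. Since $y^s+\beta^s=1$, we get $\beta<2^{-1/s}$. The formula for $1/z$ then gives $z\le2^{1/s}-1$, that is, $q^s\ge1/2$.

For $s=2$ we have $\beta=(1+b)/(2+b)$ and $\gamma=b(2+b)/(1+b)^2$. These give $z$ and $a$, and $\beta^2=\gamma$ simplifies to the stated cubic. Its root satisfies
\begin{equation}
\label{eq:b}
0.1914878<b<0.1914879,
\end{equation}
and $\lambda_2=1+b/(1+b)^2$ gives the numerical bounds.
\end{IEEEproof}

From now on $a,b,z,p,q,\beta,\gamma$ denote these parameters.

When there are no delays, the tests that read at most $m$ form the union of the blocks of the persons with $x_i\le m$. So a design in which all unions of at most $d$ blocks are different is a tropical code with delay $0$. Goshkoder, Polyanskii and Vorobyev~\cite{GPV} bound the rate of such designs from below by a max-min formula, which they evaluate for $d\le6$. Their values agree with $\log_2\lambda_{d-1}$ for $d=4,5,6$, but for $d=3$ they obtain only $0.142$.

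The idea of beating a random coding bound with a structured inner code is due to K\"orner and Marton~\cite{KM}, who used it for perfect hashing; see~\cite{XY,LS} for later developments. Randriambololona~\cite{Ran} beat the random coding bound for $(2,1)$-separating systems by concatenation. Our first result follows the approach of~\cite{KM}, with a nonuniformly weighted odd-weight inner code and a constraint on the total weight.

\section{Result I: Doubly Disjunct Designs Beyond the Constant-Weight Bound}

Let $\lambda_*=1.1348855$. By Lemma~\ref{lem:param}, $\lambda_*>\lambda_2$.

\begin{thm}
\label{thm:design}
For every sufficiently large $t$ there is a $2$-doubly disjunct, and hence $2$-disjunct, design on $t$ vertices with at least $\lambda_*^t$ blocks.
\end{thm}

We use two ensembles of random blocks. In the \emph{plain ensemble}, every subset of $[t]$ is allowed. In the \emph{odd ensemble}, $t$ is a multiple of $14$, the set $[t]$ is cut into segments of length $14$, and a set is allowed if it meets every segment in an odd number of vertices. In both cases let $\mathcal{W}_w$ be the family of allowed sets of size $w$, fix a $w$ that maximizes $|\mathcal{W}_w|z^w$, and draw blocks independently and uniformly from $\mathcal{W}_w$.

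The following lemma supplies our probability estimates.

\begin{lemma}
\label{lem:count}
For $g:\{0,1\}^N\to[0,\infty)$ define the polynomial
\[
G(c_1,\ldots,c_N)=\sum_{\vec{v}\in\{0,1\}^N}g(\vec{v})\,c_1^{v_1}\cdots c_N^{v_N}.
\]
Fix weights $c_i>0$ with $c_1\cdots c_N=z^N$. Draw $N$ blocks, and let $\vec{v}_r\in\{0,1\}^N$ record which of them contain vertex $r$. Then
\[
\E\prod_{r=1}^t g(\vec{v}_r)\le(t+1)^N\kappa^t,
\]
where $\kappa=G(\vec{c})/(1+z)^N$ in the plain ensemble, and
\begin{equation}
\label{eq:kappa}
\kappa^{14}=\frac{\sum_{\sigma}\sigma_1\cdots\sigma_N\,G(\sigma_1c_1,\ldots,\sigma_Nc_N)^{14}}{\left((1+z)^{14}-(1-z)^{14}\right)^N}
\end{equation}
in the odd ensemble. The sum is over $\sigma\in\{\pm1\}^N$.
\end{lemma}

\begin{IEEEproof}[\bf Proof]
All blocks have size $w$, so the expectation equals
\[
\frac{1}{(|\mathcal{W}_w|z^w)^N}\sum_{B_1,\ldots,B_N\in\mathcal{W}_w}\ \prod_{r=1}^tg(\vec{v}_r)\prod_{i=1}^Nc_i^{|B_i|}.
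\]
By the choice of $w$, we have $|\mathcal{W}_w|z^w\ge F/(t+1)$, where $F$ is the sum of $z^{|B|}$ over all allowed sets $B$. The terms are nonnegative, so we may extend the sum to all $N$-tuples of allowed sets. In the plain ensemble it becomes $G(\vec{c})^t$, and $F=(1+z)^t$.

In the odd ensemble both quantities factor over the segments. The indicator that an integer $m$ is odd equals $\frac12\sum_{\sigma=\pm1}\sigma\cdot\sigma^m$. Hence one segment contributes $2^{-N}$ times the numerator of~\eqref{eq:kappa} to the sum, and $2^{-N}$ times the denominator to $F^N$.
\end{IEEEproof}

\begin{IEEEproof}[\bf Proof of Theorem~\ref{thm:design}]
Take $s=2$ and apply Lemma~\ref{lem:count} in the odd ensemble with $N=3$ and weights $(a,b,b)$. Let $g(1,0,0)=0$ and $g=1$ elsewhere. Then $\prod_rg(\vec{v}_r)$ indicates that $B_1\subseteq B_2\cup B_3$, and
\[
G(c_1,c_2,c_3)=(1+c_1)(1+c_2)(1+c_3)-c_1.
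\]
Using $a=1+b$, we find $G(a,b,b)=\Phi=1+4b+4b^2+b^3$. Up to swapping the last two arguments, the other values are
\begin{align*}
G(-a,b,b)=G(a,-b,b)&=1-2b^2-b^3=:\rho_1\Phi,\\
G(-a,-b,b)&=1+b^3=:\rho_2\Phi,\\
G(a,-b,-b)&=1-4b+b^3=:\rho_3\Phi,\\
G(-a,-b,-b)&=1+2b^2-b^3=:\rho_4\Phi.
\end{align*}
Moreover $\Phi/(1+z)^3=\lambda_2^{-2}$ and
\[
\frac{1-z}{1+z}=\frac{1-b-b^2}{1+3b+b^2}=\rho_1.
\]
With $\eta=\rho_4^{14}-2\rho_2^{14}-\rho_3^{14}$, equation~\eqref{eq:kappa} therefore reads
\begin{equation}
\label{eq:gain}
\kappa^{14}=\lambda_2^{-28}\,\frac{1-3\rho_1^{14}-\eta}{(1-\rho_1^{14})^3}.
\end{equation}
By~\eqref{eq:b}, all $\rho_i$ are positive and
\[
\rho_1<0.48,\ \ \rho_2<0.52459,\ \ \rho_3<0.13,\ \ \rho_4>0.55547.
\]
So $\rho_4^{14}>2.662\cdot10^{-4}$, $\rho_2^{14}<1.1954\cdot10^{-4}$ and $\rho_3^{14}<10^{-12}$, which gives $\eta>2.7\cdot10^{-5}$. Since $1-3x\le(1-x)^3\le1$ for $x\in[0,1]$, the fraction in~\eqref{eq:gain} is at most $1-\eta$. It follows that
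\begin{equation}
\label{eq:cover}
\kappa^{-1/2}\ge\lambda_2\left(1+\frac{\eta}{28}\right)>1.13488554>\lambda_*.
\end{equation}

Now change $g(1,0,0)$ to a small constant $\delta\in(0,1)$. By continuity, the new value of $\kappa$ is at most $\mu^{-2}$ for some $\mu>\lambda_*$. If $|B_1\setminus(B_2\cup B_3)|\le1$, then $\prod_rg(\vec{v}_r)\ge\delta$. By Markov's inequality, this event has probability at most $\delta^{-1}(t+1)^3\mu^{-2t}$.

For arbitrary $t$, leave at most $13$ vertices unused, put $n=\lceil\lambda_*^t\rceil$ and draw $2n$ blocks. The expected number of ordered triples for which the event occurs is $O(n^3t^3\mu^{-2t})=o(n)$. For large $t$ some outcome has at most $n$ such triples. Deleting one block from each leaves at least $n$ blocks, which are distinct and form a $2$-doubly disjunct design.
\end{IEEEproof}

\begin{rmk}
The term $\rho_4^{14}$ is the benefit of the parity checks. In a typical triple with $B_1\subseteq B_2\cup B_3$, the symmetric difference of the three blocks is sparse, so its parity on a segment is biased towards even. Three odd segments make that parity odd. The terms $2\rho_2^{14}+\rho_3^{14}$ are the cost, paid because any two blocks now differ in an even number of places on each segment. As $\rho_4>\rho_2$, the benefit wins once the segments are long enough.
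\end{rmk}

\section{Result II: Tropical Codes with Delay at Most Two}

Theorems~\ref{thm:wgv} and~\ref{thm:design} already give codes for three infections beyond the constant-weight bound, but with exponential delays. In this section we bring the delay down to two and treat all $d\ge3$.

\subsection{Definition}

We first list the ways in which a schedule matrix can fail. The \emph{support} of a Ct vector is the set of positions of its finite entries.

\begin{defn}
A \emph{cover} is a tuple of $d$ distinct columns $i_0,\ldots,i_s$ with $B_{i_0}\subseteq B_{i_1}\cup\cdots\cup B_{i_s}$. For $1\le j\le d$, a \emph{$j$-confusion} is a triple of disjoint column sets $\mathcal{A},\mathcal{U},\mathcal{V}$ of sizes $d-j,j,j$ with the following property: for some $\vec{x}$ with support $\mathcal{U}$ and some $\vec{y}$ with support $\mathcal{V}$, the vectors $S\odot\vec{x}$ and $S\odot\vec{y}$ agree outside $\bigcup_{i\in\mathcal{A}}B_i$. Covers and confusions are called \emph{obstructions}.
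\end{defn}

\begin{lemma}
\label{lem:obstruction}
A $t\times n$ schedule matrix with $n\ge d$ and no obstruction is a $(t,n,d)$-tropical code.
\end{lemma}

\begin{IEEEproof}[\bf Proof]
Suppose $S\odot\vec{x}=S\odot\vec{y}$, where the supports $\mathcal{D}$ and $\mathcal{D}'$ have size at most $d$. No block lies in the union of $d-1$ or fewer others. If $\mathcal{D}=\mathcal{D}'$, then each $i\in\mathcal{D}$ is the only infected person in some test, so $\vec{x}=\vec{y}$.

Otherwise we may assume $\mathcal{D}'\not\subseteq\mathcal{D}$. The blocks of $\mathcal{D}$ and those of $\mathcal{D}'$ have the same union, namely the set of tests with a finite reading. This forces $|\mathcal{D}|=d$. Then $\mathcal{D}\not\subseteq\mathcal{D}'$, which forces $|\mathcal{D}'|=d$. So $\mathcal{D}\cap\mathcal{D}'$, $\mathcal{D}\setminus\mathcal{D}'$, $\mathcal{D}'\setminus\mathcal{D}$ is a confusion, a contradiction.
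\end{IEEEproof}

\subsection{Construction}
\label{sec:construction}

For $d=3$, use the odd ensemble on the first $14\lfloor t/14\rfloor$ tests, leave the other tests empty, and put $L=3$ and $\Lambda_3=\lambda_*$. For $d\ge4$, use the plain ensemble and put $L=1$ and $\Lambda_d=\lambda_{d-1}$.

Draw $2n$ blocks. Whenever $r\in B_i$, choose the delay of person $i$ in test $r$ uniformly from $\{0,\ldots,L-1\}$, independently of everything else. Then delete one column from each obstruction. If at least $n$ columns remain, let $\bm{S}$ consist of the first $n$ of them. Otherwise let $\bm{S}$ consist of the first $n$ columns drawn.

\begin{lemma}
\label{lem:prob}
Suppose that $14\mid t$ if $d=3$. Any $N$ given columns, with given roles, form an obstruction with probability at most
\[
(6d)^{2d}\,(t+1)^N\Lambda_d^{-(N-1)t}.
\]
Here $N=d$ for a cover and $N=d+j$ for a $j$-confusion.
\end{lemma}

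\begin{IEEEproof}[\bf Proof]
For covers with $d=3$, use Lemma~\ref{lem:count} and~\eqref{eq:cover}. For covers with $d\ge4$, let $g$ vanish at $(1,0,\ldots,0)$ and equal $1$ elsewhere. The weights $(a,b,\ldots,b)$ give $\kappa=\Phi/(1+z)^{s+1}=\lambda_s^{-s}$.

Consider a $j$-confusion. Sort the $2j$ finite entries of $\vec{x}$ and $\vec{y}$ together, shift the least one to $0$, and shorten every gap larger than $L$ to $L$. Delays differ by less than $L$, so this preserves every comparison between delayed values, including equalities. It is therefore enough to consider at most $(2jL)^{2j}\le(6d)^{2d}$ pairs $(\vec{x},\vec{y})$.

Fix one pair and condition on the blocks. The tests are now independent. Take a test that contains no member of $\mathcal{A}$, $u$ members of $\mathcal{U}$ and $v$ members of $\mathcal{V}$, with $u+v>0$. If $uv=0$, the two readings differ. Otherwise, given the delays of $\mathcal{V}$, each of the $u$ members of $\mathcal{U}$ matches the reading of $\vec{y}$ with probability at most $1/L$. By symmetry, the readings agree with probability at most $\min(1,u/L,v/L)$. Let $g$ equal this number on such tests and $1$ on all others.

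Apply Lemma~\ref{lem:count} with weight $f$ on $\mathcal{A}$ and weight $c$ on $\mathcal{U}\cup\mathcal{V}$, where $f^{d-j}c^{2j}=z^{d+j}$. The polynomial takes the value
\begin{align*}
G_j={}&\left((1+f)^{d-j}-1\right)(1+c)^{2j}+1\\
&+\sum_{u,v=1}^j\binom ju\binom jv c^{u+v}\min\left(1,\frac uL,\frac vL\right).
\end{align*}
Call the resulting constant $\kappa_j$. It remains to choose $f$ and $c$ so that
\begin{equation}
\label{eq:goal}
\kappa_j\le\Lambda_d^{-(s+j)}\qquad(1\le j\le d).
\end{equation}

\emph{Case 1: $d=3$.} Here $0.352200<z<0.352202$, and
\[
\lambda_*^{-3}>0.684,\quad\lambda_*^{-4}>0.602,\quad\lambda_*^{-5}>0.531.
\]
For $j=1$ take $c=2/3$ and $f=3z^2/2<0.18607$. Then $G_1<2.2781$ and $(1+z)^4>3.3432$. The signed values in~\eqref{eq:kappa} are
\begin{multline*}
\left((1+\sigma_1f)(1+\sigma_2f)-1\right)(1+\sigma_3c)(1+\sigma_4c)\\
{}+1+\sigma_3\sigma_4c^2/3.
\end{multline*}
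If $\sigma_3$ or $\sigma_4$ is negative, the absolute value is at most $0.407\cdot\frac59+\frac{31}{27}<1.38$. If both are positive and $\sigma_1$ or $\sigma_2$ is negative, the value lies in $[0,\frac{31}{27}]$. Therefore
\begin{align*}
\kappa_1&\le\frac{2.2781}{3.3432}\left(\frac{1+15\,(1.38/2.2781)^{14}}{(1-0.48^{14})^4}\right)^{1/14}\\
&<0.6815\cdot1.014^{1/14}<0.683.
\end{align*}

For $j=2,3$ we bound the absolute value of every signed value by $G_j$. Since $(2/(1-\rho_1^{14}))^{1/14}<1.051$, this gives
\[
\kappa_j\le1.051^{3+j}\,G_j/(1+z)^{3+j}.
\]
For $j=2$ take $c=1/2$ and $f=16z^5$. Then
\[
G_2=f(1+c)^4+1+\tfrac13(4c^2+4c^3+2c^4)<1.981
\]
and $(1+z)^5>4.52$, so $\kappa_2<0.57$. For $j=3$ take $c=z$. Then
\[
G_3=1+\tfrac13\left[((1+z)^3-1)^2+(3z^2+z^3)^2+z^6\right]
\]
is less than $1.79$, and $(1+z)^6>6.11$, so $\kappa_3<0.40$.

\emph{Case 2: $d\ge4$ and $j=1$.} For $L=1$ we have
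\begin{equation}
\label{eq:nodelay}
G_j=(1+f)^{d-j}(1+c)^{2j}-2\left((1+c)^j-1\right).
\end{equation}
Take $f=b$ and $c=z/\sqrt\gamma$, which is allowed because $b^s=\gamma z^s$. Then $(1-\gamma)G_1=1+2z\sqrt\gamma+z^2/\gamma$. By~\eqref{eq:id}, inequality~\eqref{eq:goal} says that this is at most $(1+z)(1+\beta z)$. Using $z(1-\gamma)/\gamma=(1-\beta)/\beta$, we can rewrite it as
\[
(1-\beta)(z+1/\beta)\le1+\beta-2\sqrt\gamma.
\]
Since $s\ge3$, we have $\sqrt\gamma\le\beta^{3/2}$ and $z\le\beta^2/(1+\beta+\beta^2)$. So it suffices that
\[
\frac{\beta^2}{1+\beta+\beta^2}+\frac1\beta\le1+\frac{2\beta}{1+\sqrt\beta}.
\]
On $(0,1)$ the left side decreases and the right side increases. At $\beta=2/3$ the left side is below $1.72$ and the right side is above $1.73$. By~\eqref{eq:range}, $\beta\ge2/3$, as required.

\emph{Case 3: $d\ge4$ and $j\ge2$.} Take $f=c=z$. By~\eqref{eq:nodelay} and~\eqref{eq:range},
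\[
\kappa_j=1-2q^{s+1}(1-q^j)\le p+q^{j+1}.
\]
Also $1/\lambda_s=1-p(1-\beta)$ by~\eqref{eq:id}.

Suppose $s\ge4$. Then $1/\lambda_s\ge1-p/s\ge q^{1/s}$, so $\lambda_s^{-(s+j)}\ge q^{1+j/4}$. The function $x^{1/4}-x$ decreases on $[1/4,1]$, and $1/4\le q^j\le q^2$. Hence
\[
q^{1+j/4}-q^{j+1}\ge q^{3/2}(1-q^{3/2})\ge\tfrac32q^2p\ge p,
\]
where we used the mean value theorem and $q^2\ge2^{-1/2}$. This gives~\eqref{eq:goal}.

Suppose finally that $s=3$. From $\beta\ge2/3$ and~\eqref{eq:range} we get $2^{-1/3}\le q\le19/23$ and
\[
p(1-\beta)=\frac{\beta^2(1-\beta)}{1+\beta+2\beta^2}\le\frac{4/27}{23/9}=\frac4{69}.
\]
Both $1-q+q^3$ and $1-q+q^4$ increase on this range of $q$. Thus $\kappa_2<0.738<(65/69)^5$ and $\kappa_3,\kappa_4<0.640<(65/69)^7$. Since $1/\lambda_3\ge65/69$, this gives~\eqref{eq:goal}.
\end{IEEEproof}

\subsection{Performance of the construction}

We can now state the main theorem.

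\begin{thm}
\label{thm:main}
For every $d\ge3$ there is a constant $C_d$ with the following property. If $n\ge d$, $0<\epsilon<1$ and
\[
\Lambda_d^{\,t}\ge C_d\,t^2\,n\,\epsilon^{-1/(d-1)},
\]
then the matrix $\bm{S}$ of Section~\ref{sec:construction} is a $(t,n,d,\epsilon)$-tropical code. Its maximum delay is at most $2$ for $d=3$, and is $0$ for $d\ge4$. In particular, zero-error $(t,n,d)$-tropical codes with these delays exist with
\[
t=\frac{\ln n}{\ln\Lambda_d}+O_d(\ln\ln n).
\]
Here $\Lambda_3=1.1348855>\lambda_2$, and $\Lambda_d=\lambda_{d-1}$ for $d\ge4$.
\end{thm}

\begin{IEEEproof}[\bf Proof]
For $d=3$, rounding $t$ down to a multiple of $14$ costs only a constant factor in $C_3$, so we may apply Lemma~\ref{lem:prob}. Put $\xi=2n(t+1)^2\Lambda_d^{-t}$. For $C_d\ge8$ the hypothesis gives $\xi\le8\epsilon^{1/(d-1)}/C_d\le1$.

For each $N$ with $d\le N\le2d$ there are at most $(2n)^N$ candidates for an obstruction on $N$ columns. Since $N\le2(N-1)$, the expected number of obstructions is at most
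\[
2n\,(6d)^{2d}\sum_{N=d}^{2d}\xi^{N-1}\le2n\,(6d)^{2d}(d+1)\,\xi^{d-1}.
\]
This is at most $\epsilon n$ if $C_d$ is large enough. By Markov's inequality, with probability at least $1-\epsilon$ there are at most $n$ obstructions. In that case at least $n$ columns survive, and Lemma~\ref{lem:obstruction} shows that $\bm{S}$ is a $(t,n,d)$-tropical code. For the zero-error statement, take $\epsilon=1/2$ and fix a successful outcome.
\end{IEEEproof}

\section{Comparison}

Table~\ref{tab:three} compares the available ways of building a tropical code for three infections as $n\to\infty$. Theorem~\ref{thm:kw} uses about $48.9\ln n$ tests, whereas Theorem~\ref{thm:main} uses about $7.9\ln n$.

\begin{table}[ht]
\centering
\caption{Asymptotic rates of tropical codes for $d=3$}
\label{tab:three}
\begin{tabular}{lll}
\toprule
Construction & Rate & Maximum delay\\
\midrule
Kwan and Wang~\cite{KW} & $0.029$ & exponential in $n$\\
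Distinct unions~\cite{GPV} & $0.142$ & $0$\\
Constant weight with Theorem~\ref{thm:wgv} & $0.182545\ldots$ & exponential in $n$\\
Theorem~\ref{thm:main} & $0.182546\ldots$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

The third row is $\log_2\lambda_2$. It is attained because asking for double disjunctness does not change the exponent, as in the proof of Theorem~\ref{thm:design}. Since the design of any code with $d=3$ is $2$-disjunct, no choice of delays could have passed that row without a new lower bound for $2$-disjunct designs.

For general $d$, taking $a=b=1/s$ in~\eqref{eq:lambda} gives
\[
s\ln\lambda_s\ge\frac{s^s}{(s+1)^{s+1}}\ge\frac1{e(s+1)}.
\]
Hence $1/\ln\Lambda_d\le ed(d-1)$, which is less than half of the constant $2ed^2$ in Theorem~\ref{thm:kw}. Since $\ln\lambda_s\sim(\ln2)^2/s^2$~\cite{DVPS}, the ratio of the two constants tends to $2e(\ln2)^2\approx2.61$ as $d$ grows. These comparisons are for fixed $d$ and $n\to\infty$, while Theorem~\ref{thm:kw} is stated for all $n$ and $d$. For $d\ge4$ our ensemble is the one used in~\cite{GPV}. What we add there is a proof, for every such $d$, that excluding confusions costs nothing in rate.

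\section{Conclusion}

Odd parity checks on segments of length $14$ make it exponentially less likely that one random block is covered by two others. This raises the lower bound for $2$-disjunct designs, and it yields tropical codes for three infections that exceed the constant-weight rate with delays of at most two cycles. For each fixed $d\ge4$ the constant-weight rate is reached without delays. We do not know whether it can be exceeded for those $d$, and the optimal rate for $d=3$ remains open.

\end{document}
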